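# Extreme center-outward quantiles of heavy-tailed distributions: expansions to all orders and the role of the bulk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias reduction for univariate extreme quantiles rests on higher-order expansions of the quantile function. We establish such expansions for the center-outward quantile function of optimal transport, in every dimension $d\ge2$ and for every tail-index $\gamma>0$. The density is assumed to be locally bounded away from zero and infinity, and to have a smooth expansion in powers of the radius whose leading coefficient is positive in all directions. The quantile expansion holds to every order, uniformly in the direction. Its coefficients are determined by the tail of the density and by one further function on the sphere. For $\gamma<1$, we show that this function depends on the bulk of the distribution. As a result, no estimator based on the $o(n)$ largest observations can guarantee a relative error $o(\alpha_n^\gamma)$ at level $1-\alpha_n$. If moreover the density is smooth and its expansion is in integer powers, an estimator using the whole sample attains the relative error $n^{-1/2+\varepsilon}$ at all polynomial levels.

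**Keywords:** Extreme-value theory, heavy-tailed distribution, center-outward quantile, bias reduction, Monge–Ampère equation

**MSC:** 62G32, 62H12, 49Q22, 35J96

## 1 Introduction

Floods, heat waves and financial losses are rarely described by a single variable. Assessing such risks requires a notion of multivariate quantile, and a way to estimate it beyond the range of the data.

For one heavy-tailed variable, the classical tool is the Weissman estimator [23], whose weak point is its bias. Allouche, Girard and Gobet [1] showed that, under a regular variation condition of arbitrary order, the successive bias terms form a neural network with eLU activations. They conclude by proposing to study the multivariate quantiles defined through optimal transport [8, 15], known as center-outward quantiles.

This raises a difficulty that is absent in dimension one, where higher-order conditions can be checked by inverting the tail of the distribution function. A center-outward quantile function solves a nonlinear partial differential equation involving the whole distribution. It is therefore unclear whether it has a higher-order expansion, and whether its bias terms can be learned from large observations.

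Our first contribution is an expansion to all orders (Theorem 1), for densities with a smooth power expansion that is nondegenerate in every direction. Transport adds two exponents, $1$ and $\gamma$, to those inherited from the density, and we compute the leading correction it produces (Theorem 2). Outside resonant cases, the log-spacings are approximated to any order by eLU networks of the form used in [1] (Corollary 3).

Our second contribution concerns estimation when $\gamma<1$. The term of relative order $\alpha^\gamma$ is not determined by the tail, which limits all estimators built on the largest observations (Theorem 4). In a smooth nonparametric class, an estimator using the whole sample has a nearly parametric rate (Theorem 6). For $\gamma=1/5$, close to the value found for rainfall in [1], and $\alpha_n=1/(2n)$, the two relative errors are $n^{-1/5}$ and $n^{-1/2+\varepsilon}$.

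First-order tail limits of transport plans were obtained by de Valk and Segers [9] and Reber et al. [21]. They use a regularly varying reference measure, whereas the center-outward reference is bounded. Empirical center-outward quantiles are applied to heavy-tailed risks in [3], and extreme density level sets are estimated in [7]. Dependence on the bulk is known for extreme geometric quantiles, where it occurs at the leading order [14].

On the analytic side, a projective change of variables turns our problem into a Monge–Ampère equation whose right-hand side behaves like the power $1/\gamma-2$ of the distance to a boundary. Positive powers were studied by Savin [22] and by Le and Savin [18]. We give a direct argument covering all $\gamma>0$. Boundary expansions with one globally determined coefficient are familiar for the complex Monge–Ampère equation [19].

Section 2 sets the framework, Section 3 states the expansions and Section 4 deals with estimation. All proofs are in the Appendix.

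## 2 Extrapolation framework for center-outward quantiles

Let $X_1,\dots,X_n$ be an i.i.d. sample from a law $P$ with density $p$ on $\mathbb R^d$, $d\ge2$. Denote by $\mathbb B$ the open unit ball, by $\mathbb S$ the unit sphere and by $a_d$ its area. For functions on $\mathbb S$, the operators $\nabla$, $\nabla^2$, $\operatorname{div}$ and $\Delta$ are those of the sphere.

**Center-outward quantiles.** Let $U$ be the law on $\mathbb B$ with density $1/(a_d|u|^{d-1})$, under which radius and direction are independent and uniform. By [20], there is a unique convex function $\psi$ on $\mathbb B$ with $\psi(0)=0$ whose gradient $Q=\nabla\psi$ pushes $U$ forward to $P$. The quantile of level $1-\alpha$ in direction $\theta\in\mathbb S$ is
$$Q_\alpha(\theta):=Q((1-\alpha)\theta).$$
If $p$ and $1/p$ are locally bounded, $Q$ is a homeomorphism from $\mathbb B\setminus\{0\}$ onto the complement of a compact convex set [12, Theorem 1.1]. Its inverse is $F=\nabla\phi$, where $\phi(x)=\sup_{u\in\mathbb B}\{\langle x,u\rangle-\psi(u)\}$. Outside that compact set, $F$ is a smooth local diffeomorphism wherever $p$ is smooth, by the interior estimates recalled in the Appendix.

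**Heavy-tailed densities.** For $\gamma>0$, let $\nu=1/\gamma$ and $\ell(x)=\gamma a_d|x|^{d+\nu}p(x)$. We work under the following condition.

**(H)** The functions $p$ and $1/p$ are locally bounded, and $p$ is $C^\infty$ outside a compact set. There exist exponents $0<\beta_1<\beta_2<\cdots\to\infty$ and functions $s,s_1,s_2,\ldots\in C^\infty(\mathbb S)$, with $s>0$, such that for all $J\ge1$ and $i,k\ge0$,
$$(r\partial_r)^i\nabla^k\Big(\ell(r\omega)-s(\omega)-\sum_{j<J}s_j(\omega)r^{-\beta_j}\Big)=O(r^{-\beta_J})$$
as $r\to\infty$, uniformly in $\omega\in\mathbb S$.

The function $s$ is proportional to the spectral density. Condition (H) holds for Student distributions with any location and scatter, and for their finite mixtures. It excludes distributions whose spectral measure is concentrated on the axes or on an orthant.

**Directional quantiles.** For small $\alpha$, define $q(\alpha,\theta)$ by
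$$T(q(\alpha,\theta),\theta)=\alpha,\qquad T(r,\theta):=a_d\int_r^\infty p(y\theta)\,y^{d-1}\,\mathrm dy .$$
This is the conditional quantile of $|X|$ given $X/|X|=\theta$, at level $1-\alpha/T(0,\theta)$. It depends only on the tail of $p$, and $q(\alpha,\theta)\sim(s(\theta)/\alpha)^\gamma$.

## 3 An expansion to all orders and its neural network form

Let $\Lambda$ be the set of finite sums, with repetitions, of the numbers $1,\gamma,\gamma\beta_1,\gamma\beta_2,\dots$, including $0$.

**Theorem 1.** *Assume* (H). *There exist functions $c_{\lambda,k}\in C^\infty(\mathbb S;\mathbb R^d)$ and integers $k_\lambda\ge0$ such that, for every $N>0$, as $\alpha\to0$,*
$$Q_\alpha(\theta)=\alpha^{-\gamma}\Big(s(\theta)^\gamma\theta+\sum_{\lambda\in\Lambda\cap(0,N]}\ \sum_{k=0}^{k_\lambda}c_{\lambda,k}(\theta)\,\alpha^\lambda(\log\alpha)^k+o(\alpha^N)\Big).\tag{1}$$
*This holds uniformly in $\theta$, together with all derivatives in $\theta$. Moreover:*

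*(i) There are no logarithms if $\gamma-1\notin\Lambda$, in particular if $\gamma<1$.*

*(ii) The potential $\psi((1-\alpha)\theta)$ also has an expansion in powers and logarithms. Let $h\in C^\infty(\mathbb S)$ be its constant term. Each $c_{\lambda,k}(\theta)$ is determined by the exponents and by finitely many derivatives at $\theta$ of $s,s_1,s_2,\dots$ and $h$. The function $h$ is not involved when $\lambda<\gamma$.*

When $\gamma<1$, the potential is bounded and $h$ is an average over all quantile levels:
$$h(\theta)=\int_0^1\langle Q(\rho\theta),\theta\rangle\,\mathrm d\rho.\tag{2}$$
The next result gives the leading difference between center-outward and directional quantiles.

**Theorem 2.** *Assume* (H). *The following hold uniformly in $\theta$ as $\alpha\to0$.*

*(i) If $\gamma<1$, then*
$$Q_\alpha(\theta)=q(\alpha,\theta)\,\theta+\nabla h+\frac{\gamma}{1+\gamma}\,\frac{\operatorname{div}(s\nabla h)}{s}\,\theta+o(1).\tag{3}$$

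*(ii) If $\gamma\ge1$, then*
$$\frac{Q_\alpha(\theta)}{q(\alpha,\theta)}=\theta+e_\gamma(\alpha)\Big(\nabla\log s+\frac{\gamma\,\Delta(s^2)}{4s^2}\,\theta+o(1)\Big),$$
*where $e_1(\alpha)=\alpha\log(1/\alpha)$ and $e_\gamma(\alpha)=\gamma\alpha/(\gamma-1)$ for $\gamma>1$.*

The correction in (3) moves the contours as sets. Indeed, since $\nabla\log q\to\gamma\nabla\log s$, it gives
$$|Q_\alpha|=q\big(\alpha,Q_\alpha/|Q_\alpha|\big)+\frac{\gamma}{1+\gamma}\,s^\gamma\operatorname{div}(s^{-\gamma}\nabla h)+o(1),$$
and the middle term vanishes identically only if $h$ is constant.

Part (ii) shows that logarithms do occur. For a centered non-spherical Cauchy distribution, $\ell$ has an expansion in even powers of $1/r$, yet the first relative correction to $|Q_\alpha|$ has order $\alpha\log(1/\alpha)$.

Without logarithms, we recover the conditional architecture of [1], with the direction as covariate. Recall that the eLU function equals $\sigma^{\rm e}(x)=\mathrm e^x-1$ for $x\le0$.

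**Corollary 3.** *Assume* (H) *and $\gamma-1\notin\Lambda$. There exist $w_\lambda\in C^\infty(\mathbb S)$ such that, for every $N>0$, with $x_1=\log(\delta/\alpha)$ and $x_2=\log(1/\delta)$,*
$$\log\frac{|Q_\alpha(\theta)|}{|Q_\delta(\theta)|}=\gamma x_1+\sum_{\lambda\in\Lambda\cap(0,N]}w_\lambda(\theta)\big(\sigma^{\rm e}(-\lambda(x_1+x_2))-\sigma^{\rm e}(-\lambda x_2)\big)+o(\delta^N)$$
*as $\delta\to0$, uniformly in $\theta\in\mathbb S$ and $0<\alpha\le\delta$.*

## 4 Estimation of extreme center-outward quantiles

### 4.1 Estimation from the largest observations

Up to an additive constant, the tail leaves the function $h$ essentially free.

**Theorem 4.** *Assume* (H) *with $\gamma<1$. Let $\mathcal T$ be the set of densities that satisfy* (H) *and equal $p$ outside some compact set.*

*(i) The functions $\tilde h+c$, where $c\in\mathbb R$ and $\tilde h$ is associated with some $\tilde p\in\mathcal T$, are dense in $L^1(\mathbb S)$.*

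*(ii) There exist $\tilde p\in\mathcal T$ and $c_0>0$ with the following property. Let $\alpha_n\to0$ and $k_n=o(n)$, and let $\hat Q_n(\theta)$ be any estimator depending only on the $k_n$ observations of largest norm. Then*
$$\liminf_{n\to\infty}\ \max_{P'\in\{P,\tilde P\}}\ \mathbb P_{P'}\Big(\sup_{\theta\in\mathbb S}|\hat Q_n(\theta)-Q'_{\alpha_n}(\theta)|\ge c_0\Big)\ge\frac12,$$
*where $Q'$ is the quantile function of $P'$. If $p$ is smooth on $\mathbb R^d$, so is $\tilde p$.*

Since $|Q_\alpha|\asymp\alpha^{-\gamma}$, this is a lower bound of order $\alpha_n^\gamma$ on the relative error. It holds even if the tail density is known exactly.

### 4.2 Estimation from the whole sample

Let $\langle x\rangle=(1+|x|^2)^{1/2}$ and let $\mathbb H$ be the closed upper unit hemisphere of $\mathbb R^{d+1}$. Consider the class $\mathcal M$ of probability densities
$$p(x)=\langle x\rangle^{-d-\nu}\exp f\big((x,1)/\langle x\rangle\big),\qquad \nu>1,\quad f\in C^\infty(\mathbb H).$$
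They satisfy (H) with $\gamma=1/\nu<1$ and $\beta_j=j$. The class contains finite mixtures of Student densities with common degrees of freedom $\nu>1$. It is stable under smooth positive modifications on compact sets, so Theorem 4(ii) applies within $\mathcal M$.

In this class, quantiles are Lipschitz functions of the density, up to the usual logarithmic cost of extrapolation.

**Proposition 5.** *Let $p,p_1,p_2,\ldots\in\mathcal M$ satisfy $\delta_j:=|\nu_j-\nu|+\|f_j-f\|_{C^6}\to0$. There exists $C>0$ such that, for $j$ large,*
$$\sup_{\theta\in\mathbb S}|Q_{j,\alpha}(\theta)-Q_\alpha(\theta)|\le C\delta_j\,\alpha^{-\gamma}\log(1/\alpha)$$
*whenever $\alpha\le1/2$ and $\delta_j\log(1/\alpha)\le1$.*

Our estimator selects the smoothest density compatible with the data, an idea taken from Donoho [10]. Fix an integer $K$ and a countable subset of $\mathcal M$ that is dense for the norm $|\nu|+\|f\|_{C^K}$. Keep the members whose distribution function is uniformly within $n^{-1/2}\log n$ of the empirical one. Among them, let $\hat p_n$ be the first for which
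$$\nu+(\nu-1)^{-1}+\|f\|_{C^K}\tag{4}$$
is within $1$ of its infimum. If no member is kept, take any fixed density of $\mathcal M$. Let $\hat Q_{n,\alpha}$ be the center-outward quantiles of $\hat p_n$.

**Theorem 6.** *Let $p\in\mathcal M$, $\varepsilon\in(0,1/2)$ and $K\ge(2d+\nu+7)/\varepsilon$. Then, almost surely, for every $a>0$,*
$$\sup_{n^{-a}\le\alpha\le1/2}\ \sup_{\theta\in\mathbb S}\ \alpha^\gamma\,|\hat Q_{n,\alpha}(\theta)-Q_\alpha(\theta)|=O(n^{-1/2+\varepsilon}).$$

The exponent $1/2$ cannot be exceeded, because multiplying the data by $1+n^{-1/2}$ gives a contiguous alternative. For $\gamma<1/2$ and $\varepsilon<1/2-\gamma$, the quantile of level $1-1/(2n)$ is estimated with an absolute error tending to zero. By Theorem 4, this cannot be achieved throughout $\mathcal M$ from the largest observations alone.

## 5 Conclusion

Under (H), center-outward quantiles have expansions of every order, so the bias model of [1] extends to them outside the resonant cases. When $\gamma<1$, one of its coefficients has to be learned from the bulk of the sample.

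The estimator of Theorem 6 establishes an attainable rate, but we do not provide an efficient algorithm for it. Estimation with unknown exponents $\beta_j$, direction-dependent tail-indices and singular spectral measures are not covered.

## A Proofs

Write $m=d-1$, $A[e]=\langle Ae,e\rangle$ and $A:B=\operatorname{tr}(AB)$. Positive constants $c,C$ may depend on $p$. For $x=Q(u)$, set
$$r=|x|,\quad\omega=x/r,\quad\rho=|u|,\quad t=1-\rho,\quad\theta=u/\rho,\quad A=D^2\phi(x),\quad g=\log(a_dp).$$
The function $\phi$ is nonnegative and $1$-Lipschitz, and $\phi/r\to1$. For large $r$,
$$\log\det A=g+m\log\rho.\tag{5}$$
By (H), $|D^kg|\le C_kr^{-k}$ for $k\ge1$, and $\langle x,\nabla g\rangle\to-d-\nu$.

We use two standard facts.

* **Interior estimates** ([4, 5] and [11, Chapter 4]). Let $E$ be convex on a convex domain contained in a fixed ball, with minimum $0$ and a fixed positive constant as boundary value. Suppose $\det D^2E$ lies between two fixed positive constants. Then, on a ball of fixed radius around the minimum point, $E$ is bounded in $C^{1,a}$ for some $a>0$. It is bounded in $C^{2,a}$ on a smaller ball if $\det D^2E$ is bounded in $C^a$. When $\det D^2E$ is a smooth function of the point and of $\nabla E$, Schauder estimates then bound the higher derivatives.
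* **Stability** (a consequence of uniqueness in [20], see also [9]). If $P_j\to P$ weakly, then $\psi_j\to\psi$ locally uniformly in $\mathbb B$, and $Q_j\to Q$ almost everywhere.

### A.1 A priori estimates

Let $w=\langle x,u\rangle-\phi(x)+\phi(0)+1$, so that $w\ge1$ by convexity. Let $\Xi=r-\langle x,u\rangle\ge rt$ and $\mu=\min(\nu,1)/2$.

**Lemma 7.** *One has $t\ge c(1+r)^{-\nu}$ and, for large $r$, $w+\Xi\le Cr^{1-\mu}$. If $\nu>1$, then $w+\Xi$ is bounded. In particular, $t\to0$ and $|\theta-\omega|\to0$ as $r\to\infty$.*

*Proof.* We may assume $t\le1/4$. Consider the cone of points $x+\lambda e$ with $\lambda>0$, $e\in\mathbb S$ and $|e-\theta|\le\sqrt t$. Monotonicity gives $\langle F(x+\lambda e),e\rangle\ge\langle u,e\rangle\ge1-2t$. The cone is thus mapped into $\{u':|u'|\ge1-2t,\ |u'-\theta|\le3\sqrt t\}$, whose $U$-measure is at most $Ct^{1+m/2}$. The $P$-measure of the cone is at least $ct^{m/2}(1+r)^{-\nu}$, which proves the first claim.

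Next, $w+\Xi=r-\phi+\phi(0)+1$. Let $b(r)=r^{1-\mu}$ or, if $\nu>1$, $b(r)=-r^{(1-\nu)/2}$. Outside a ball independent of $\varepsilon\in(0,1/2)$, the function $\phi_\varepsilon=(1-\varepsilon)r-b(r)$ has a positive definite Hessian with determinant larger than $a_dp$. By (5), $\phi-\phi_\varepsilon$ has no local minimum there. It tends to $+\infty$, so its minimum lies on the boundary of the ball. Letting $\varepsilon\to0$ gives $r-\phi\le b+C$. □

The linearization of (5) is $L\xi=A^{-1}:D^2\xi-m\langle u,\nabla\xi\rangle/\rho^2$. Differentiating (5) gives $Lu=\nabla g$, and direct computation yields
$$L\phi=1,\qquad Lw=d+\langle x,\nabla g\rangle,\qquad L\rho=\langle\theta,\nabla g\rangle+\frac{\operatorname{tr}A-A[\theta]}{\rho}.\tag{6}$$
Fix $r_0$ such that, on $\{r\ge r_0\}$, equation (5) holds, $\Xi\le r/2$ and $Lw\le-\nu/2$. In particular, $\rho\ge1/2$ there.

**Lemma 8.** *Let $a>0$. If $L\xi\ge-a$ on $\{r\ge r_0\}$, $\xi\le a$ on $\{r=r_0\}$ and $\xi=o(r)$, then $\xi\le(1+3\gamma)aw$.*

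*Proof.* For $\varepsilon>0$, the function $\xi-(1+3\gamma)aw-\varepsilon(\phi+2\gamma w)$ tends to $-\infty$, and its image under $L$ is positive. Its maximum is therefore on $\{r=r_0\}$, where it is nonpositive. Let $\varepsilon\to0$. □

**Lemma 9.** *Suppose that $\nu>1$, or that $\|A\|\le C/r$. Then $rA[e]\le1+Cw/r=1+o(1)$ for all unit vectors $e\perp\omega$.*

*Proof.* We use second differences as in [6], taken along rotations. Let $O_\varepsilon=\exp(\varepsilon\Omega)$ be the rotation of angle $\varepsilon$ in some plane. Set $\xi_\pm=\phi\circ O_{\pm\varepsilon}-\phi$ and $g_\pm=g\circ O_{\pm\varepsilon}-g$. Concavity of $\log\det$ and (5) give, on $\{r\ge r_0\}$,
$$L\xi_\pm\ge g_\pm-C|\nabla\xi_\pm|^2,\qquad|g_\pm|\le C\varepsilon,\qquad|g_++g_-|\le C\varepsilon^2.\tag{7}$$
It suffices to prove
$$\xi_++\xi_-\le C\varepsilon^2w.\tag{8}$$
Indeed, choosing the plane spanned by $\omega$ and $e$ and letting $\varepsilon\to0$ gives $r^2A[e]-\langle x,u\rangle\le Cw$.

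If $\|A\|\le C/r$, then $|\nabla\xi_\pm|\le C\varepsilon$, and (8) follows from (7) and Lemma 8.

Suppose now that $\nu>1$. We first bound $A$ by Pogorelov's method [13, Chapter 17]. For $\delta\in(0,1)$ and $B=4m+1$, maximize
$$\log A[e]+\log(1-\delta\phi)+B\rho^2/2$$
over unit vectors $e$ and over $\{r\ge r_0,\ \delta\phi<1\}$. This function is bounded above on $\{r=r_0\}$. At an interior maximum, diagonalize $A$ with largest eigenvalue $\lambda_1=\phi_{11}$, and let $\eta=\delta/(1-\delta\phi)$. Differentiating (5) twice and using (6),
$$L\log\phi_{11}\ge\sum_{i>1}\frac{\phi_{11i}^2}{\lambda_1^2\lambda_i}-\frac C{\lambda_1}-4m\lambda_1,\qquad L\log(1-\delta\phi)=-\eta-\eta^2\sum_i\frac{u_i^2}{\lambda_i},$$
and $L(\rho^2/2)\ge\lambda_1-C$. The first-order condition $\phi_{11i}/\lambda_1=(\eta-B\lambda_i)u_i$ gives
$$\frac{\phi_{11i}^2}{\lambda_1^2\lambda_i}\ge\frac{\eta^2u_i^2}{\lambda_i}-2B\eta u_i^2 .$$
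Adding these relations, $0\ge\lambda_1-C(1+\eta)-(C+\eta^2)/\lambda_1$, so that $(1-\delta\phi)\lambda_1\le C$. Letting $\delta\to0$ shows that $\|A\|\le C$ on $\{r\ge r_0\}$.

The derivative of $\phi$ along the rotation is $\langle\Omega x,u\rangle=o(r)$, and its image under $L$ is the bounded function $\langle\Omega x,\nabla g\rangle$. Since $w$ is bounded, Lemma 8 bounds this derivative, whence $|\xi_\pm|\le C\varepsilon$. Since $\|A\|\le C$, (7) gives, for a large constant $B'$,
$$L\,\mathrm e^{B'\xi_\pm}=B'\mathrm e^{B'\xi_\pm}\big(L\xi_\pm+B'A^{-1}[\nabla\xi_\pm]\big)\ge B'\mathrm e^{B'\xi_\pm}g_\pm .$$
Hence Lemma 8 applies to $\mathrm e^{B'\xi_+}+\mathrm e^{B'\xi_-}-2$ with $a=C\varepsilon^2$. This function dominates $B'(\xi_++\xi_-)$, and (8) follows. □

**Lemma 10.** *As $r\to\infty$, $t\asymp r^{-\nu}$.*

*Proof.* Only the upper bound remains.

*Case $\nu\le1$.* Let $b(r)=Br^{1-\nu}+\varepsilon r^{1-\mu/2}$, with $B$ so large that $\Xi\le b$ on $\{r=r_0\}$. By Lemma 7, $\Xi-b\to-\infty$. Suppose it has a positive maximum on $\{r>r_0\}$. There, $0\le b'\le b/r\le1/2$, and the first-order condition $\omega-u-Ax=b'\omega$ gives
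$$rA[\omega]=\Xi/r-b'\ge b/r-b'\ge B\nu r^{-\nu}.$$
The second-order condition gives $(1-b')Lr\le b''A^{-1}[\omega]+L\langle x,u\rangle\le C$, because $b''\le0$. Thus the restriction of the quadratic form $A^{-1}$ to $\omega^\perp$ has trace at most $Cr$. Its determinant is $A[\omega]/\det A$, so $A[\omega]\le Cr^m\det A\le Cr^{-1-\nu}$, with $C$ independent of $B$ and $\varepsilon$. This is impossible for $B$ large. Letting $\varepsilon\to0$ gives $rt\le\Xi\le Br^{1-\nu}$.

*Case $\nu>1$.* Consider $H=\log t+\chi(\phi)$, where
$$\chi(\phi)=\nu\log\phi-8\nu(\nu-1/2)\log\big(1+\varepsilon\phi^{1/(8\nu)}\big).$$
Then $1/2\le\phi\chi'\le\nu$ and $-5/4\le\phi\chi''/\chi'\le-1$. Since $t\le C/r$ by Lemma 7, $H$ attains its maximum on $\{r\ge r_1\}$, where $r_1$ is large and independent of $\varepsilon$.

At an interior maximum, $A\theta=t\rho\chi'\theta$, so $\theta$ is an eigenvector. Let $A'$ be the restriction of $A$ to $\theta^\perp$. By (6),
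$$0\ge tLH=-\langle\theta,\nabla g\rangle-\frac{\operatorname{tr}A'}\rho-\rho\chi'+t\chi'+\rho\frac{\chi''}{\chi'} .$$
Therefore $r\operatorname{tr}A'\ge m-1/4-o(1)$.

For a unit vector $e\perp\theta$, the vector $e'=e-\theta\langle e,\omega\rangle/\langle\theta,\omega\rangle$ is orthogonal to $\omega$, has norm $1+o(1)$ and satisfies $A[e]\le A[e']$. By Lemma 9, all eigenvalues of $rA'$ are at most $1+o(1)$. The trace bound then forces them all to exceed $1/2$. Now (5) gives $t\chi'\le Cr^{-1-\nu}$, so $H\le C$ at the maximum. The same bound holds on $\{r=r_1\}$, and we let $\varepsilon\to0$. □

From now on, $(t,\theta)$ are the independent variables. Let
$$\Psi(t,\theta)=\psi((1-t)\theta),\qquad R=-\partial_t\Psi=\langle Q_t(\theta),\theta\rangle,\qquad R_0=(s(\theta)/t)^\gamma,\qquad z=R/R_0-1 .$$
Hölder norms in $(t,\theta)$ refer to the metric $t^{-2}\mathrm dt^2+t^{-1}\mathrm d\theta^2$, whose unit derivatives are $\mathcal D=t\partial_t$ and $\sqrt t\,\nabla$.

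**Lemma 11.** *The $C^{2,1/2}$ norm of $z$ on $(0,t]\times\mathbb S$ tends to zero as $t\to0$.*

*Proof. Step 1: rescaling.* Fix $u_0=(1-t_0)\theta_0$. Let $\bar R=R_0(t_0,\theta_0)$ and let $x^\perp$ be the component of $Q(u_0)$ orthogonal to $\theta_0$. For $y\perp\theta_0$, write
$$u=(1+t_0\zeta)\theta_0+\sqrt{t_0}\,y,\qquad v(y,\zeta)=\frac{\psi(u)-\psi(u_0)-\langle x^\perp,u\rangle}{t_0\bar R}.$$
Then $Q=\bar R(v_\zeta\theta_0+\sqrt{t_0}\nabla_yv)+x^\perp$, and (5) becomes
$$\det D^2v=\frac{\gamma\,s(\theta_0)}{\rho^m\ell(Q)}\,|Q/\bar R|^{d+\nu}.\tag{9}$$
Let $\tau=-\zeta-|y|^2/2$. On compact subsets of $\{\tau>0\}$, $t/t_0\to\tau$ and $Q/|Q|-\theta_0\to0$ as $t_0\to0$. By Lemma 10, $c\tau^{-\gamma}\le v_\zeta\le C\tau^{-\gamma}$ there for $t_0$ small, with $c,C$ independent of the compact set.

*Step 2: derivative bounds.* Let $E\ge0$ be $v$ minus its tangent plane at $(0,-1)$. There are fixed $\tau_1<1/2$ and $\tau_2>1$ such that $E_\zeta\ge c$ for $\tau\in[\tau_1,2\tau_1]$ and $E_\zeta\le-c$ for $\tau\in[\tau_2,2\tau_2]$, as long as $|y|\le4\sqrt{\tau_2}$. Hence $E\ge\varepsilon_0>0$ on the corresponding parts of the surfaces $\tau=\tau_1$ and $\tau=2\tau_2$.

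The convex set $\{E<\varepsilon_0\}$ is then contained in $\{\tau_1<\tau<2\tau_2,\ |y|<4\sqrt{\tau_2}\}$. Otherwise, a segment in that set starting at $(0,-1)$ would first leave this region at $|y|=4\sqrt{\tau_2}$. Its midpoint would have $\tau>|y|^2/8=2\tau_2$, a contradiction.

The interior estimates now apply to (9). They bound $(D^2v)^{-1}$ and $D^kv$, $k\ge2$, at $(0,-1)$, uniformly in $u_0$. Rescalings at two base points with $t_0'\asymp t_0$ and $|\theta_0'-\theta_0|\le C\sqrt{t_0}$ differ by an affine map of bounded distortion, a bounded factor and an added affine function. The bounds thus hold on every compact subset of $\{\tau>0\}$.

In particular, $\|A\|\le C/r$, so Lemma 9 applies for every $\nu$. Since $|\theta-\omega|\to0$, its conclusion $rA[e]\le1+o(1)$ also holds for $e\perp\theta$. Moreover, $z$ is bounded in $C^3$. By interpolation, it remains to show that $z\to0$ uniformly.

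*Step 3: the limit.* Let $\kappa\in(0,\infty)$ be the lower or the upper limit of $R/R_0$ as $t\to0$, with $\theta$ free. Rescale along a sequence attaining it. A subsequence converges to a smooth solution of $\det D^2v=\gamma v_\zeta^{d+\nu}$ on $\{\tau>0\}$, for which $v_\zeta-\kappa\tau^{-\gamma}$ has an extremum, equal to zero, at $(0,-1)$. At this point,
$$D^2v=\operatorname{diag}(S,\gamma\kappa),\qquad\det S=\kappa^{m+\nu},\qquad S\ge\kappa I,$$
the last inequality coming from Lemma 9. Hence $\kappa\ge1$.

For the upper limit, the extremum is a maximum, so $D^2v_\zeta\le\gamma\kappa\operatorname{diag}(I,\gamma+1)$. Differentiating the equation in $\zeta$ gives
$$\gamma d+1=(D^2v)^{-1}:D^2v_\zeta\le\gamma\kappa\operatorname{tr}S^{-1}+\gamma+1 .$$
Thus $\kappa\operatorname{tr}S^{-1}\ge m$. Together with $S\ge\kappa I$, this forces $S=\kappa I$ and $\kappa=1$. □

### A.2 Regularity in the direction

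Let $V=\nabla\Psi/(\rho R)$ and $M=I+\nabla^2\Psi/(\rho R)$, so that $Q=R(\theta+V)$. In polar coordinates, the radial, mixed and tangential blocks of $D^2\psi$ are $-\partial_tR$, $(R/\rho)(\nabla\log R-V)$ and $(R/\rho)M$. By the Schur complement formula, (5) is equivalent to
$$\partial_t(R^{-\nu})=\Phi:=\frac{(1+|V|^2)^{(d+\nu)/2}}{\ell(R(\theta+V))\det M}+\frac{\nu R^{-\nu}}\rho\,M^{-1}[\nabla\log R-V].\tag{10}$$

Lemma 11 allows each derivative in $\theta$ to cost a factor $t^{-1/2}$. We remove this loss by treating rotations as parameters, in the manner of [2].

**Lemma 12.** *For $t_1$ small, every $\nabla^kz$ is bounded on $(0,t_1]\times\mathbb S$.*

*Proof.* Let $\mathcal X^k$ be the space $C^{k,1/2}$ on $(0,t_1]\times\mathbb S$, and let $\mathcal Y=\{\xi\in\mathcal X^0:\mathcal D\xi\in\mathcal X^0\}$. Both are Banach algebras. Tensors on $\mathbb S$ are viewed as vector- or matrix-valued functions.

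*The linear operator.* Let
$$\mathcal L=\nu(\mathcal D-\gamma)(\mathcal D+1)+t\Delta .$$
It is uniformly elliptic for our metric, with $\mathcal L1=-1$ and $\mathcal Lt^{-1/2}<0$. The map $\xi\mapsto(\mathcal L\xi,\xi|_{t=t_1})$ is an isomorphism from $\mathcal X^2$ onto $\mathcal X^0\times C^{2,1/2}(\{t_1\}\times\mathbb S)$, with inverse bounded independently of $t_1$.

For existence, solve on $[t',t_1]\times\mathbb S$ with zero data at $t'$. Constants are barriers, and Schauder estimates on unit balls allow $t'\to0$. Uniqueness follows by comparison with $\pm\varepsilon t^{-1/2}$.

*The nonlinear map.* Keep the true boundary values $\Psi^\circ=\Psi(t_1,\cdot)$ and $z^\circ=z(t_1,\cdot)$, and regard $z\in\mathcal X^2$ as an unknown. It determines $R=R_0(1+z)$ and $\Psi=\Psi^\circ+\int_t^{t_1}R$. It also determines $G=\nabla\Psi/R_0$ and $W=\nabla^2\Psi/R_0$, which are affine in $z$ and satisfy
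$$(\gamma-\mathcal D)G=ts^{-\gamma}\nabla\big(s^\gamma(1+z)\big),\qquad(\gamma-\mathcal D)W=ts^{-\gamma}\nabla^2\big(s^\gamma(1+z)\big).\tag{11}$$
The right inverse $\xi\mapsto\int_t^{t_1}(t/t')^\gamma\xi(t',\theta)\,\mathrm dt'/t'$ of $\gamma-\mathcal D$ is bounded from $\mathcal X^0$ to $\mathcal Y$, uniformly in $t_1$. The linear parts of $z\mapsto W$ and $z\mapsto G$, from $\mathcal X^2$ to $\mathcal Y$, therefore have norms $O(1)$ and $O(\sqrt{t_1})$ respectively.

Equation (10) reads $\mathcal E(z):=(\mathcal D+1)(1+z)^{-\nu}-s\Phi=0$, where
$$V=\frac{G}{\rho(1+z)},\qquad M=I+\frac{W}{\rho(1+z)}.$$
For small $\varepsilon$, the map $\mathcal E$ is smooth, with values in $\mathcal Y$, on the convex open set
$$\mathcal C=\{z:\|z\|_{\mathcal X^2}+\|G\|_{\mathcal Y}+\|W\|_{\mathcal Y}<\varepsilon\}.$$
The true solution belongs to $\mathcal C$ for $t_1$ small. This follows from Lemma 11 and from (11), integrated from a fixed level.

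Let $\varepsilon'=\varepsilon+\sqrt{t_1}+t_1^{\gamma\beta_1}$. On $\mathcal C$, the quantities $\ell(Q)/s-1$, $\langle Q,\nabla\ell(Q)\rangle$, $V$, $M-I$ and $\sqrt t(\nabla\log R-V)$ are $O(\varepsilon')$ in $\mathcal Y$. The differential of $z\mapsto V$ has norm $O(\varepsilon')$, and the last term of $\Phi$ is quadratic in $\sqrt t(\nabla\log R-V)$. Hence, for a variation $\dot z$ inducing the variation $\dot W$,
$$\mathcal E'(z)\dot z=-\nu(\mathcal D+1)\dot z+\operatorname{tr}\dot W+O(\varepsilon'\|\dot z\|_{\mathcal X^2})\quad\text{in }\mathcal Y.$$
Set $\mathcal N(z)=\big((\gamma-\mathcal D)\mathcal E(z),\ z|_{t=t_1}-z^\circ\big)$. By (11), its differential is within $O(\varepsilon')$ of the isomorphism above, throughout $\mathcal C$. Fix $\varepsilon$, then $t_1$, small enough. The differential is then invertible and, by convexity of $\mathcal C$,
$$\|z-z'\|_{\mathcal X^2}\le C\|\mathcal N(z)-\mathcal N(z')\|,\qquad z,z'\in\mathcal C.\tag{12}$$

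*Rotations.* For $O\in SO(d)$, the density $p\circ O$ has the solution $z_O(t,\theta)=z(t,O\theta)$. The associated map $\mathcal N_O$ depends smoothly on $O$, by (H) and the smoothness of $\Psi^\circ$ and $z^\circ$. Near any rotation, the implicit function theorem provides a smooth branch of zeros in $\mathcal C_O$. By (12), this branch is $z_O$. Thus $O\mapsto z_O$ is $C^\infty$ with values in $\mathcal X^2$, which bounds all derivatives of $z$ in $\theta$. □

### A.3 Proofs of the expansions

**Proof of Theorem 1.** Write $\mathcal O(t^a)$ for a function which is $O(t^a)$ with all its derivatives in $\theta$. Say that a function has an expansion of order $N$ if, up to $\mathcal O(t^N)$, it is a finite sum of terms $a(\theta)t^\lambda(\log t)^k$, with $a$ smooth, $\lambda\in\Lambda$, and $k=0$ when $\lambda=0$. This property is preserved by products, smooth compositions, derivatives in $\theta$ and the averaging $\xi\mapsto t^{-1}\int_0^t\xi$. None of these operations creates logarithms.

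By Lemma 12, $z$ has an expansion of order $0$. Let $\eta=\min(1,\gamma,\gamma\beta_1)/2$, and suppose that $z$ has an expansion of order $N$. Consider
$$t^\gamma\Psi=t^\gamma\Psi^\circ+t^\gamma s^\gamma\int_t^{t_1}t'^{-\gamma}(1+z)\,\mathrm dt'.\tag{13}$$
Termwise integration produces the exponents $\gamma$ and $1+\lambda$. It creates a logarithm only when $\lambda=\gamma-1$. If $N>\gamma-1$, the remainder contributes $t^\gamma$ times a smooth function of $\theta$, plus $\mathcal O(t^{N+1})$. Otherwise it contributes $\mathcal O(t^{N+1/2})$. So $t^\gamma\Psi$ is $\mathcal O(t^\eta)$ and has an expansion of order $N+\eta$.

It follows that $V$, $M$ and $Q/|Q|$ have expansions of order $N+\eta$. The same holds for each $|Q|^{-\beta_j}$, which carries the factor $t^{\gamma\beta_j}$, and hence for $\ell(Q)$ by (H). It also holds for the last term of (10), which carries the factor $t$. Finally, (10) gives
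$$(1+z)^{-\nu}=\frac st\int_0^t\Phi,\tag{14}$$
so $z$ has an expansion of order $N+\eta$.

By induction, $z$ and $V$ have expansions of every order. Since $Q=R_0(1+z)(\theta+V)$ and $z,V\to0$, this proves (1) and (i).

For (ii), identify coefficients in (13) and (14). The only constant of integration is $h$, which enters (13) at the exponent $\gamma$. The coefficients of $\Phi$ at an exponent $\lambda>0$ involve only the data in (H), coefficients of $z$ at smaller exponents and, if $\lambda\ge\gamma$, the function $h$. □

**Proof of Theorem 2.** Let $\Delta_s\xi=s^{-1}\operatorname{div}(s\nabla\xi)$. We have $\partial_t\{T(R,\theta)\}=\ell(R\theta)\,\partial_t(R^{-\nu})$ and
$$\ell(R(\theta+V))/\ell(R\theta)=1+\langle\nabla\log s,V\rangle+o(|V|).$$
Therefore (10) and Theorem 1 give
$$\partial_t\{T(R,\theta)\}=1-\frac{\Delta_s\Psi}{R_0}+\gamma t|\nabla\log s|^2+o\big(t+t^\gamma\|\Psi(t,\cdot)\|_{C^2(\mathbb S)}\big).\tag{15}$$

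If $\gamma<1$, then $\Psi\to h$ in $C^2(\mathbb S)$. Integrating (15),
$$\frac{T(R,\theta)}t=1-\frac{\Delta_sh+o(1)}{(1+\gamma)R_0}.$$
Since $\partial\log T/\partial\log r\to-\nu$, we get $R-q\to\gamma\Delta_sh/(1+\gamma)$. The tangential part of $Q$ is $\nabla\Psi/\rho\to\nabla h$, which proves (i).

If $\gamma\ge1$, then (13) gives $t^\gamma\Psi=\nu e_\gamma(t)(s^\gamma+o(1))$ in $C^2(\mathbb S)$. Thus $V=e_\gamma(t)(\nabla\log s+o(1))$. Using $s^{-\gamma}\Delta_ss^\gamma=\gamma\Delta\log s+\gamma(\gamma+1)|\nabla\log s|^2$, the right-hand side of (15) becomes
$$1-e_\gamma(t)\big(\Delta\log s+2|\nabla\log s|^2+o(1)\big)=1-e_\gamma(t)\Big(\frac{\Delta(s^2)}{2s^2}+o(1)\Big).$$
Since $\int_0^te_\gamma\sim te_\gamma(t)/2$, integrating and inverting $T$ as before proves (ii). □

**Proof of Corollary 3.** By Theorem 1,
$$\log|Q_\alpha(\theta)|=\gamma\log(s(\theta)/\alpha)+\sum_{\lambda\in\Lambda\cap(0,N]}w_\lambda(\theta)\alpha^\lambda+o(\alpha^N).$$
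Subtract the same formula at level $\delta$, and use $\alpha^\lambda-\delta^\lambda=\sigma^{\rm e}(-\lambda(x_1+x_2))-\sigma^{\rm e}(-\lambda x_2)$. □

### A.4 Proofs of the estimation results

**Proof of Theorem 4.** (i) Let $h_*\in C^\infty(\mathbb S)$. Extend it smoothly to $\overline{\mathbb B}$ with value $0$ at the origin, and add $B|u|^2$ to obtain a convex function $\psi_*$. The image $P_*$ of $U$ under $\nabla\psi_*$ has compact support.

Let $\chi_j$ be a smooth compactly supported function with values in $[0,1]$, equal to $1$ on $\{|x|\le j\}$. Choose smooth compactly supported densities $p_j^*$, positive on the support of $\chi_j$, that converge to $P_*$ weakly and in first absolute moment. The densities
$$p_j=(1-\chi_j)p+\Big(\int\chi_jp\Big)p_j^*$$
belong to $\mathcal T$ and are smooth if $p$ is. They converge to $P_*$ in the same sense, because $\gamma<1$. By stability and Scheffé's lemma, $Q_j\to\nabla\psi_*$ in $L^1(U)$. Then (2) shows that $h_j\to h_*+B$ in $L^1(\mathbb S)$.

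(ii) By (i), choose $\tilde p$ such that $\tilde h-h$ is not constant, and let $3c_0=\sup|\nabla(\tilde h-h)|$. Taking tangential parts in (3), $\sup_\theta|\tilde Q_\alpha-Q_\alpha|>2c_0$ for small $\alpha$.

Couple the two samples so that they have the same observations outside a ball beyond which $p=\tilde p$. With probability tending to one, more than $k_n$ observations fall outside this ball. The estimator then takes the same value on both samples, and it misses one of the two targets by at least $c_0$. □

**Proof of Proposition 5.** We may assume $\delta_j>0$.

*Uniformity.* By stability and the interior estimates, the $\psi_j$ are bounded in $C^6$ on compact subsets of $\mathbb B\setminus\{0\}$, with uniformly positive Hessians. They therefore converge to $\psi$ in $C^5$ there, and the $\phi_j$ are uniformly controlled on each fixed large sphere.

Apart from such bounds, Lemmas 7 to 11 and the proof of (12) use at most six derivatives of $f_j$. They thus hold uniformly in $j$. In Step 3 of Lemma 11, the upper and lower limits are taken with $j$ free as well. We can therefore fix one $t_1<1/2$ for all $j$.

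*The tail.* Let $\mathcal A=\{1/4<|u|<1-t_1/2\}$. Choose $c_j$ so that $\xi_j=\psi_j-\psi-c_j$ has mean zero on $\mathcal A$, and set $\eta_j=\|\xi_j\|_{L^2(\mathcal A)}+\delta_j$. Subtracting the equations of $\psi_j$ and $\psi$ gives a uniformly elliptic linear equation for $\xi_j$, with right-hand side $O(\delta_j)$ in $C^3$. Hence
$$\|\xi_j\|_{C^4(\{1/2\le|u|\le1-t_1\})}\le C\eta_j.\tag{16}$$

The map $\mathcal N$ and the functions $G,W$ are Lipschitz in $\gamma$, in $f$ and in the boundary values. For the dependence on $\gamma$, note that $\ell(Q)$ is a regular function of $1/|Q|$ and $Q/|Q|$. Differentiation in $\gamma$ thus only introduces the bounded factor $t^\gamma\log t$ and the kernel $(t/t')^\gamma\log(t/t')$, which is integrable against $\mathrm dt'/t'$.

For large $j$, both $z$ and $z_j$ lie in $\mathcal C_j$. Since $\mathcal N_j(z_j)=\mathcal N(z)=0$, (12) and (16) give
$$\|z_j-z\|_{\mathcal X^2}\le C\|\mathcal N_j(z)-\mathcal N(z)\|\le C\eta_j,$$
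and then $\|G_j-G\|_\infty\le C\eta_j$. As $Q=R_0((1+z)\theta+G/\rho)$, we obtain, using also (16),
$$|Q_{j,t}(\theta)-Q_t(\theta)|\le C\eta_j\,t^{-\max(\gamma,\gamma_j)}\log(1/t),\qquad t\le1/2.\tag{17}$$
It remains to show that $\eta_j\le C\delta_j$.

*A uniform bound on the potentials.* Since $\gamma<1$, integrating (17) gives $|\xi_j|\le C\eta_j$ on $\{|u|\ge1/2\}$. The function $E_j=\phi_j-\phi+c_j$ satisfies $-\xi_j\circ F\le E_j\le-\xi_j\circ F_j$. Hence $|E_j|\le C\eta_j$ on $\{r\ge r_0\}$.

On $\{r\le r_0\}$, take $\lambda=1+C\delta_j$ such that $p_j<\lambda p$ and $p<\lambda p_j$. Suppose that $\lambda\phi-\phi_j$ exceeded its maximum over the boundary of this ball. On a nonempty open superlevel set $\mathcal O$ compactly contained in the ball, the subdifferentials would satisfy $\lambda\,\partial\phi(\mathcal O)\subset\partial\phi_j(\mathcal O)$. The measure $\mathrm du/(a_d|u|^m)$ on $\mathbb R^d$ is homogeneous of degree one, so this would give $\lambda P(\mathcal O)\le P_j(\mathcal O)$, a contradiction. The same argument applies to $\lambda\phi_j-\phi$. Thus $\|E_j\|_\infty\le C\eta_j$.

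*Duality.* We use the duality identity familiar from the stability theory of transport maps (see [16]):
$$\int E_j\,\mathrm d(P-P_j)=\int\big(\phi_j(Q)+\psi_j-\langle u,Q\rangle\big)\mathrm dU+\int\big(\phi(Q_j)+\psi-\langle u,Q_j\rangle\big)\mathrm dU .$$
Both integrands on the right are nonnegative. The second is at least $c|Q_j-Q|^2$ on $\mathcal A$. The left-hand side is at most $C\eta_j\|p-p_j\|_{L^1}\le C\eta_j\delta_j$. Poincaré's inequality on the connected annulus $\mathcal A$ gives $\|\xi_j\|_{L^2(\mathcal A)}^2\le C\eta_j\delta_j$. Hence $\eta_j\le C\delta_j$, and (17) concludes the proof. □

**Proof of Theorem 6.** By Kiefer's inequality [17] and the Borel–Cantelli lemma, almost surely, the empirical distribution function is eventually within $\frac12n^{-1/2}\log n$ of the true one. We work on this event. Then (4) stays bounded at $\hat p_n$, and the distribution functions of $\hat p_n$ and $p$ differ by at most $\epsilon_n=2n^{-1/2}\log n$.

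Let $b=\epsilon_n^{1/(K+d)}$. Both densities are bounded in $C^K(\mathbb R^d)$. Convolve their difference with a smooth compactly supported kernel of order $K$ and bandwidth $b$, and integrate by parts once in each coordinate. This gives
$$\|\hat p_n-p\|_\infty\le C(b^K+\epsilon_nb^{-d})\le Cb^K .$$

Let $\varsigma=1/\langle x\rangle$ be the last coordinate on $\mathbb H$. On $\{\varsigma\ge b\}$ we have $p\ge cb^{d+\nu}$, so
$$\big|(\hat\nu-\nu)\log\varsigma+\hat f-f\big|=|\log\hat p_n-\log p|\le Cb^{K-d-\nu}.$$
Along a meridian, take the $K$-th finite difference at $\varsigma=b,2b,\dots,(K+1)b$. For $\hat f-f$ it is $O(b^K)$, and for $\log\varsigma$ it is a nonzero constant independent of $b$. Hence $|\hat\nu-\nu|\le Cb^{K-d-\nu}$, and $|\hat f-f|\le Cb^{K-d-\nu-1}$ on $\{\varsigma\ge b\}$.

The finite difference at $\varsigma,\varsigma+b,\dots,\varsigma+Kb$ extends the last bound to $\{\varsigma<b\}$. Interpolating with the bound in $C^K$,
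$$|\hat\nu-\nu|+\|\hat f-f\|_{C^6}\le Cb^{K-d-\nu-7}\le C\epsilon_n^{1-\varepsilon},$$
by the choice of $K$. Proposition 5, applied to the sequence $(\hat p_n)$, bounds the supremum in the theorem by $C\epsilon_n^{1-\varepsilon}\log n=O(n^{-1/2+\varepsilon})$. □
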